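# Spike-Based Expectation Maximization with Local Learning Rates Approaches Equilibrium in Reciprocally Coupled Winner-Take-All Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Nessler, Pfeiffer, Buesing and Maass gave a convergence theorem for spike-timing-dependent plasticity (STDP) in one winner-take-all (WTA) circuit with independent inputs. They left open what happens when circuits are coupled. We extend the theorem to every finite network of reciprocally coupled WTA circuits, including networks with loops, and to temporally dependent inputs. We assume that all circuits adapt to the current network state, that learning rates decay and are scaled by postsynaptic excitability, and that the lower weight bound recedes slowly. The network must either sample at equilibrium or receive increasingly slow input. The weights, on the probability scale, then converge almost surely to the set of stationary points of an explicit Bethe-type objective. Fixed, sufficiently large bounds and presentation times give any prescribed accuracy. The stable equilibria with finite weights are exactly the finite local maxima of this objective. In latent trees they are the local maxima of the likelihood. Reciprocity cannot be dropped: in a one-way ring of three circuits, learning can fail to settle.

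## Author Summary

A WTA circuit can learn one hidden cause of its input through STDP. When several circuits are connected, each learns from partners that are themselves changing, and the process has no obvious reason to settle. We find that synaptic and intrinsic plasticity, run at suitably matched rates, combine into a rule that treats both directions of a connection alike. If every connection between circuits is reciprocated and inference has time to equilibrate, the whole network then climbs a single objective function. It needs no error signal and no copying of weights between synapses.

## Introduction

Spike-based Expectation Maximization (SEM) [1] interprets a spike of a stochastic WTA circuit as a sample of a hidden cause, and the subsequent plasticity as an approximate M-step. Theorem 1 of [1], in its formal version, asserts that the weights converge almost surely to the set of equilibria, and that the stable equilibria are the local maxima of the likelihood. It concerns a single circuit with independently drawn inputs. The Discussion of [1] proposes hierarchical and recurrent networks of such circuits and leaves their learning dynamics open.

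Three obstacles stand in the way of an extension. The two directions of a connection learn separately, so the network need not be a Gibbs sampler. With loops, the local rule is no longer an M-step, so the usual argument that EM increases the likelihood fails. Finally, weights may tend to $-\infty$, where the mean dynamics can be singular and the network mixes arbitrarily slowly.

We overcome these obstacles for reciprocal networks, under the conventions on learning rates, weight bounds and sampling specified below. An exact cancellation between the two plasticity rules makes the interactions asymptotically symmetric. A function of the running distribution of network states replaces the likelihood. A weak-limit argument handles vanishing probabilities without requiring a continuous mean dynamics.

## Results

### Definition of the network model

The input $x=(x_1,\dots,x_J)$ consists of variables with finite ranges, each encoded by one neuron per value. There are $M$ circuits. The state $z_a\in\{1,\dots,K_a\}$ of circuit $a$ identifies its active neuron, the one that fired last. We write $\xi=(x,z)$.

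The wiring is an arbitrary simple graph on input variables and circuits, with edge set $E$ and no edges between inputs. An edge between an input and a circuit is a feed-forward projection. An edge between two circuits stands for synapses in both directions. Circuit $a$ has neighbors $N(a)$ and degree $d_a$.

Neuron $k$ of circuit $a$ has excitability $w_a(k)$. It receives a synapse of weight $w_{ab}(k,l)$ from neuron $l$ of each $b\in N(a)$. A network spike occurs in a uniformly chosen circuit $a$ and sets $z_a=k$ with probability

$$q_a(k\mid\xi)\propto\exp\Big(w_a(k)+\sum_{b\in N(a)}w_{ab}(k,\xi_b)\Big).\tag{1}$$

For fixed $x$ and $w$ this defines an irreducible, aperiodic Markov kernel $\mathsf K_{x,w}$ with stationary distribution $\nu(\cdot\mid x,w)$. We consider two ways of producing the state at learning step $t$:

- **Equilibrium sampling:** $z^t$ is drawn from $\nu(\cdot\mid x^t,w^t)$.
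- **Spike-by-spike sampling:** $z^t$ results from $z^{t-1}$ by one network spike, under input $x^t$ and weights $w^t$.

For $M=1$ both coincide with the sampling in [1].

**Synaptic and intrinsic plasticity.** At each step, every circuit applies the rules of [1] to the current state:

$$\begin{aligned}
\Delta w_a(k)&=\eta_t\big(\mathbf 1[z_a=k]\,e^{-w_a(k)}-1\big),\\
\Delta w_{ab}(k,l)&=\eta_te^{-w_a(k)}\,\mathbf 1[z_a=k]\,\big(\mathbf 1[\xi_b=l]\,e^{-w_{ab}(k,l)}-1\big).
\end{aligned}\tag{2}$$

The synaptic learning rate $\eta_te^{-w_a(k)}$ is local. For $\eta_t\approx1/t$ it corresponds to the inverse spike count with which the rule is derived in [1, Eq. (50)]. The theorem of [1] uses the common rate $\eta_t$ instead.

Put $v_a(k)=w_a(k)$ and $v_{ab}(k,l)=w_a(k)+w_{ab}(k,l)$, and let $\alpha$ index these coordinates. Let $T_\alpha(\xi)$ be the corresponding indicator, $\mathbf 1[z_a=k]$ or $\mathbf 1[z_a=k,\xi_b=l]$. When the two lines of Eq. (2) are added, synaptic depression cancels intrinsic potentiation exactly. All coordinates therefore obey the same rule. We impose the weight bounds in these coordinates:

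$$v_\alpha^{t+1}=\operatorname{clip}_{[-B_{t+1},0]}\Big(v_\alpha^t+\eta_t\big(T_\alpha(\xi^t)e^{-v_\alpha^t}-1\big)\Big).\tag{3}$$

The initial values in $[-B_0,0]$ are arbitrary and need be neither symmetric nor normalized. We measure convergence on the probability scale $\rho_\alpha=e^{v_\alpha}$, which accommodates weights tending to $-\infty$.

### The objective function of the network

Let $p^*$ be the input distribution and $\mathcal P$ the set of distributions of $\xi$ with input marginal $p^*$. Write $P_a$ and $P_{ab}$ for marginals of $P$, and $s_\alpha(P)=\mathbb E_PT_\alpha$. Define

$$\beta_P(\xi)=\prod_{a=1}^MP_a(z_a)^{1-d_a}\prod_{\{a,b\}\in E}P_{ab}(\xi_a,\xi_b)\tag{4}$$

if all marginals in this product are positive. We then call $\xi$ *admissible* for $P$. Otherwise put $\beta_P(\xi)=0$. States in the support of $P$ are admissible, so

$$\Phi(P)(x,z)=p^*(x)\frac{\beta_P(x,z)}{\sum_{z'}\beta_P(x,z')}\tag{5}$$

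defines a map of $\mathcal P$ into itself, with value 0 where $p^*(x)=0$.

The *equilibria* form the set $S=\{P\in\mathcal P:\Phi(P)=P\}$. The associated weights are given by $\rho=s(P)$. For neurons with $P_a(k)>0$ this means

$$w_a(k)=\log P(z_a=k),\qquad w_{ab}(k,l)=\log P(\xi_b=l\mid z_a=k),$$

which for $M=1$ is the equilibrium condition of [1]. An equilibrium is *finite* if all $s_\alpha(P)>0$.

With $H$ denoting entropy under $P$, the objective is the continuous function

$$F(P)=\mathbb E_P\log\frac{\beta_P(\xi)}{P(z\mid x)}=H(z\mid x)+\sum_a(d_a-1)H(z_a)-\sum_{\{a,b\}\in E}H(\xi_a,\xi_b).\tag{6}$$

Every equilibrium is a stationary point of $F$ on its face of $\mathcal P$.

We call the network a *latent tree* if its graph has no cycles and every input projects to exactly one circuit. Then $\beta_P$ is the tree-structured distribution with the node and edge marginals of $P$ [2], and $\Phi$ is one step of EM. On $S$ we have $F(P)=L(\beta_P)$, where $L(p)=\mathbb E_{p^*}\log p(x)$ is the log-likelihood.

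### Convergence in reciprocal networks

We require slowly varying bounds, decaying learning rates, and inputs with limiting frequencies $p^*$. These conditions are stated precisely as (A1)–(A3) in Methods.

**Theorem 1.** *Consider any reciprocal network that learns by Eq. (3) under (A1)–(A3), with $B_t\to\infty$. For spike-by-spike sampling, assume also that input changes become rare, in the sense that $\chi=0$ in Eq. (8). Then $\rho^t$ converges almost surely to the set $s(S)$. A finite equilibrium is stable for the mean dynamics if and only if it is a local maximum of $F$. In a latent tree this holds if and only if it gives a local maximum of the likelihood.*

For example, spike-by-spike learning is covered with $\eta_t=1/(t+2)$ and $B_t=\sqrt{\log(t+2)}$, when independent patterns are presented and the $n$-th is held for $n$ spikes. The formal version in Methods also treats a fixed bound and a fixed presentation time, and gives any prescribed accuracy when they are large enough.

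With a fixed bound, some error is unavoidable even in the setting of [1]. If an input value never occurs, its equilibrium weights are $-\infty$, and no bounded box contains an equilibrium.

Our conventions on learning rates and clipping are used only to handle the coupling. Proposition 3 in Methods gives the corresponding convergence statement for one circuit under the conventions of [1].

### The role of reciprocity

Eqs. (1)–(3) also make sense for one-way connections, with $N(a)$ the set of groups that project to $a$. The conclusion can then fail.

**Theorem 2.** *There is a one-way ring of three two-neuron circuits, with independent identically distributed inputs and equilibrium sampling, that has the following property. For suitable initial weights and a schedule satisfying (A1) with $B_t\to\infty$, with probability at least $1/2$ the vector $\rho^t$ moves by at least a fixed positive amount during every interval over which the learning rates sum to at least 1.*

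Under the assumptions of Theorem 1, the movement during a unit of summed learning rate tends to zero almost surely.

## Discussion

Under the stated assumptions, the convergence guarantee of SEM survives arbitrary reciprocal coupling. In latent trees, local plasticity thereby fits a model with many interacting hidden causes. With loops, $F$ is a Bethe approximation and is not in general a likelihood.

Like the formal theorem of [1], ours gives convergence to a set and identifies its stable finite points. We do not prove convergence to a single point or avoidance of saddle points. For coupled circuits, we do not cover a common learning rate, plasticity confined to the circuit that has just spiked, or spike-by-spike sampling of rapidly changing input.

### Prior related work

Several studies have connected SEM circuits. Pecevski and Maass [3] train networks of modules on examples that supply the variables shared between modules. Guo et al. [4] use a mean-field approximation in hierarchical models, and van der Himst et al. [5] study top-down connections by simulation. Closest to our question, Shukla et al. [6] treat trees with Gibbs sampling, learn both directions of a connection, and invoke stochastic approximation for convergence. Their rule is designed as a gradient method and uses a global error signal. Dexheimer et al. [7] prove convergence rates for a different STDP rule in a feed-forward setting.

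The general convergence theorem for online EM [8] assumes an exact M-step and confinement to a compact subset of the domain. A variant with Gibbs sampling is studied in [9]. We know of no earlier convergence theorem for the unmodulated rule (2) with hidden circuits on an arbitrary reciprocal graph.

Several ingredients are borrowed. Eq. (4) is pseudo-moment matching [10], and it has the form of the weights in Bayesian confidence propagation networks [11]. On trees, $F$ is the free energy of Neal and Hinton [12], maximized over the parameters. For one circuit it is, up to a constant, the correlation explanation objective [13].

The Lyapunov calculation follows those for stochastic fictitious play in potential games [14] and for symmetric self-interacting diffusions [15]. The use of Sard's theorem [16] and of the Poisson equation [17] is standard, and the stability argument follows [18]. What we add is the cancellation behind Eq. (3), the resulting symmetrization, the treatment of the singular boundary, and the counterexample.

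### Experimentally testable predictions

In the model, a reciprocally connected pair of neurons asymptotically satisfies

$$w_{ab}(k,l)-w_{ba}(l,k)=w_b(l)-w_a(k).$$

The more excitable neuron should thus send the stronger synapse. The model also presupposes that synapses onto less excitable neurons change more per pairing.

## Methods

We write $|\cdot|$ for the maximum norm and its operator norm. Constants $C$ and $c$ may change from line to line.

### Assumptions and formal statement

Let $\tau_t=\sum_{r<t}\eta_r$ and $t^+=\min\{u:\tau_u\ge\tau_t+1\}$. We call $[t,t^+]$ a *window*. For a sequence $(y_t)$ define the seminorm

$$[\![y_t]\!]=\limsup_{t\to\infty}\ \max_{t<u\le t^+}\Big|\sum_{r=t}^{u-1}\eta_ry_r\Big|.\tag{7}$$

**(A1)** The deterministic rates $\eta_t\in(0,1)$ satisfy $\sum\eta_t=\infty$ and $\sum\eta_t^p<\infty$ for some finite $p$. The deterministic bounds $B_t>0$ are nondecreasing, with $B_t=o(\log(1/\eta_t))$ and $B_t=o(\tau_t)$.

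**(A2)** The input is any sequence with $[\![\mathbf 1[x^t=x]-p^*(x)]\!]=0$ for all $x$. Random input that is independent of the network's noise is treated by conditioning.

**(A3)** For spike-by-spike sampling, $\eta_t$ is nonincreasing.

For spike-by-spike sampling, the frequency of input changes is measured by

$$\chi=[\![\,e^{\gamma B_t}\mathbf 1[x^{t+1}\ne x^t]\,]\!],\qquad\gamma=\sum_a(2d_a+1).\tag{8}$$

If $B_t=B$ and each pattern is held for at least $D$ steps, then $\chi\le e^{\gamma B}/D$. For equilibrium sampling put $\chi=0$.

Let $\varepsilon_t=e^{-B_t}$. Put $\varepsilon=0$ if the lower clipping acts only finitely often, and $\varepsilon=\lim\varepsilon_t$ otherwise. The running distribution of states starts from any distribution $P^0$ and follows

$$P^{t+1}=(1-\eta_t)P^t+\eta_t\delta_{\xi^t}.\tag{9}$$

It is used only in the analysis.

**Theorem 1 (formal version).** *Consider a reciprocal network under (A1)–(A3).*

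*(a) For coupled circuits, $v^t_{ab}(k,l)-v^t_{ba}(l,k)\to0$. Moreover, $\limsup|\rho^t-s(P^t)|\le\varepsilon$.*

*(b) For every $\delta>0$ there is $\delta_0>0$, depending only on $\delta$, the network and $p^*$, such that almost surely on $\{\varepsilon+\chi\le\delta_0\}$,*

$$\limsup\operatorname{dist}(P^t,S)\le\delta,\qquad\limsup F(P^t)-\liminf F(P^t)\le\delta.$$

*(c) Almost surely on $\{\varepsilon=\chi=0\}$, all accumulation points of $P^t$ lie in $S$, the values $F(P^t)$ converge, and $\max_{t\le u\le t^+}|\rho^u-\rho^t|\to0$.*

*(d) A finite equilibrium $P$ is Lyapunov stable for $\dot P=\Phi(P)-P$ if and only if it is a local maximum of $F$ on $\mathcal P$. In a latent tree this holds if and only if $\beta_P$ is a local maximum of $L$ among the distributions that factorize on the graph.*

We will use one standard estimate.

**Noise estimate.** *Martingale differences with $|y_t|\le\eta_t^{-1/4}$ for all large $t$ satisfy $[\![y_t]\!]=0$ almost surely.*

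To see this, split time into consecutive windows, and let $\bar\eta_n$ be the largest rate in the $n$-th. By the maximal Azuma inequality, a partial sum of one coordinate exceeds $\delta$ in that window with probability at most $2\exp(-\delta^2/(4\bar\eta_n^{1/2}))$. These bounds are summable because $\sum\bar\eta_n^p<\infty$. Every window is covered by two consecutive ones, so the Borel–Cantelli lemma gives the estimate.

In particular, independent draws from $p^*$ satisfy (A2). For $\eta_t=1/(t+2)$, summation by parts shows that every sequence with limiting frequencies $p^*$ does so. This includes almost every path of a stationary ergodic process.

### Details to Synaptic and intrinsic plasticity

We prove part (a), which holds for every realization. By (A1), $\eta_t/\varepsilon_t\to0$. Consider times from which on this ratio is at most 1.

**Tracking.** Fix a coordinate and apply $0\le e^h-1-h\le h^2$, valid for $|h|\le1$, to $h=\eta_t(T/\rho^t-1)$. This gives

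$$\rho^{t+1}=\max\{\varepsilon_{t+1},\ (1-\eta_t)\rho^t+\eta_tT+e_t\},\qquad0\le e_t\le\eta_t^2/\varepsilon_t.$$

The upper clipping only reduces $e_t$, since the linear part is at most 1. The difference $D_t=\rho^t-s(P^t)$ therefore obeys

$$(1-\eta_t)D_t\le D_{t+1}\le\max\{\varepsilon_{t+1},\ (1-\eta_t)D_t+\eta_t^2/\varepsilon_t\}.\tag{10}$$

The term $\varepsilon_{t+1}$ can be omitted when the lower clipping does not act. Hence $\liminf D_t\ge0$. For any $c>\varepsilon$ we eventually have $(D_{t+1}-c)_+\le(1-\eta_t)(D_t-c)_+$, so $\limsup D_t\le\varepsilon$.

**Symmetrization.** The coordinates $v=v_{ab}(k,l)$ and $v'=v_{ba}(l,k)$ have the same indicator $T$, so Eq. (3) applies the same map to both. Before clipping, this map has derivative in $[0,1]$ on $[-B_t,0]$. Their order is thus preserved, say $v\ge v'$, and the gap $g_t=v^t-v'^t$ decreases to a limit $g$.

Suppose $g>0$. Clipping does not increase distances, so

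$$g_{t+1}\le g_t-\eta_tT(e^{-v'^t}-e^{-v^t})\le g_t-g\,\eta_tTe^{-v^t}.$$

It follows that $\sum\eta_tTe^{-v^t}<\infty$. The larger coordinate is never clipped from below, because that would close the gap. Eq. (3) now yields $v^t\le C-\tau_t$, contradicting $v^t\ge-B_t$ and $B_t=o(\tau_t)$. ∎

### Details to Sampling by the network

Choose one orientation $(a,b)$ for each edge, with $a$ a circuit, and define

$$G_t(z\mid x)\propto\prod_a\rho_a^t(z_a)^{1-d_a}\prod_{(a,b)}\rho^t_{ab}(\xi_a,\xi_b).\tag{11}$$

**Lemma 1.** *Almost surely, for all $x$ and $z$,*

$$[\![\,\mathbf 1[x^t=x]\big(\mathbf 1[z^t=z]-G_t(z\mid x)\big)]\!]\le C\chi,\tag{12}$$

*where $C$ depends only on the network.*

*Proof.* The exponent in Eq. (1) equals $(1-d_a)v_a(k)+\sum_bv_{ab}(k,\xi_b)$. Replacing $v_{ba}(l,k)$ by $v_{ab}(k,l)$ on each oriented edge between circuits turns $\mathsf K_{x,w^t}$ into the Gibbs sampler of $G_t(\cdot\mid x)$. By part (a), this changes each nonzero transition probability by a factor $1+o(1)$.

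By the Markov chain tree theorem [19], the stationary probability of a state is proportional to a sum of products of transition probabilities, taken over the spanning trees directed towards that state. Hence $\nu(z\mid x,w^t)/G_t(z\mid x)\to1$, however slowly the chain mixes. It suffices to prove Eq. (12) with $\nu$ in place of $G_t$. For equilibrium sampling this is the noise estimate.

For spike-by-spike sampling, write $\mathsf K_t$ and $\nu_t$ for the kernel and its stationary distribution at $(x^t,w^t)$. The exponents in Eq. (1) differ by at most $(2d_a+1)B_t$. Updating each circuit once shows that all entries of $\mathsf K_t^M$ are at least $ce^{-\gamma B_t}$. Consequently

$$Z_t=(I-\mathsf K_t+\mathbf 1\nu_t)^{-1}=I+\sum_{n\ge1}(\mathsf K_t^n-\mathbf 1\nu_t)$$

has norm at most $Ce^{\gamma B_t}$. The same bound holds for $Z_{t+1}$, since $v^{t+1}\ge-B_t-1$.

If $x^{t+1}=x^t$, then $|\mathsf K_{t+1}-\mathsf K_t|\le C\eta_te^{B_t}$. The identities

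$$\nu_{t+1}-\nu_t=\nu_{t+1}(\mathsf K_{t+1}-\mathsf K_t)Z_t,\qquad Z_{t+1}-Z_t=Z_{t+1}(Z_t^{-1}-Z_{t+1}^{-1})Z_t$$

then give $|Z_{t+1}-Z_t|\le C\eta_te^{(3\gamma+1)B_t}\to0$.

Let $f_t(\cdot)=\mathbf 1[x^t=x]\mathbf 1[\cdot=z]$, $h_t=Z_tf_t$ and $g_t=\mathsf K_th_t$. Since $h_t-g_t=f_t-\nu_tf_t$,

$$f_t(z^t)-\nu_tf_t=\big[h_t(z^t)-g_t(z^{t-1})\big]+\big[g_t(z^{t-1})-g_{t+1}(z^t)\big]+\big[g_{t+1}(z^t)-g_t(z^t)\big].$$

The first bracket is a martingale difference covered by the noise estimate.

For the second, note that eventually $|g_r|,|g_{r+1}|\le\eta_r^{-1/4}$. Summation by parts and (A3) bound its weighted partial sums from time $t$ by

$$2\eta_t^{3/4}+\sum_{r\ge t}(\eta_r-\eta_{r+1})\eta_r^{-1/4}\le4\eta_t^{3/4}.$$

The third bracket is $o(1)$ when the input does not change, and at most $Ce^{\gamma B_t}$ when it does. It contributes at most $C\chi$. ∎

### Details to Convergence in reciprocal networks

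The rest of the argument is deterministic. A *run* is a realization of the algorithm satisfying (A1) and (A2). Its *defect* is the maximum of $\limsup|\rho^t-s(P^t)|$ and the left sides of Eq. (12). We have shown that the defect is almost surely at most $\varepsilon+C\chi$.

In every run, the input marginal of $P^t$ tends to $p^*$. Indeed, Eq. (9), summation by parts and (A2) give, uniformly for $t\le u\le t^+$,

$$|P^u(x)-p^*(x)|\le e^{-(\tau_u-\tau_t)}|P^t(x)-p^*(x)|+o(1).$$

**Lemma 2.** *Take a sequence of runs whose defects tend to 0, and a sufficiently late time $t_n$ in the $n$-th run. Interpolate its values $P^r$ linearly at the times $\tau_r-\tau_{t_n}$. A subsequence converges uniformly on $[0,1]$ to a Lipschitz path in $\mathcal P$ that satisfies*

$$\dot P=\Phi(P)-P\quad\text{almost everywhere}.\tag{13}$$

*Proof.* Let $Q^n(\tau)(x,z)=\mathbf 1[x^r=x]G_r(z\mid x)$ on the interval belonging to step $r$. The interpolated paths are uniformly Lipschitz, and the $Q^n(\tau)$ are probability vectors. Along a subsequence the paths converge uniformly to some $P$, and $Q^n$ converges weakly in $L^2[0,1]$ to some $Q$.

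Because the defects vanish, Eq. (9) gives $\dot P=Q-P$. By (A2), $Q(\tau)\in\mathcal P$ almost everywhere. It remains to identify $Q$.

First, each $s_\alpha(P(\tau))$ is nonnegative and Lipschitz. Its derivative $s_\alpha(Q)-s_\alpha(P)$ therefore vanishes almost everywhere on its zero set. Thus, for almost every $\tau$, $Q(\tau)$ gives no mass to states that are inadmissible for $P(\tau)$.

Second, fix $(x,z)$ and $(x,z')$. The times at which both are admissible form a relatively open set. On each compact subinterval of it, the relevant coordinates of $\rho$ converge uniformly to positive limits. Hence $G_r(z\mid x)/G_r(z'\mid x)$ converges uniformly to $\beta_P(x,z)/\beta_P(x,z')$. Weak convergence is preserved under multiplication by a uniformly convergent bounded factor, so

$$Q(x,z)=\frac{\beta_P(x,z)}{\beta_P(x,z')}\,Q(x,z')$$

almost everywhere on that set.

These two facts and the input marginal determine $Q=\Phi(P)$ almost everywhere. ∎

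**Lemma 3.** *Along every Lipschitz solution of Eq. (13) in $\mathcal P$, the function $F$ is nondecreasing. If $F(P(0))=F(P(1))$, the path is a constant in $S$. The set $F(S)$ has Lebesgue measure zero.*

*Proof.* Let $\mathcal P_U$ consist of the elements of $\mathcal P$ with support exactly $U$. On this relatively open face, $F$ is smooth. A tangent vector $h$ satisfies $\sum_zh(x,z)=0$ for each $x$. Differentiating the entropies in Eq. (6) gives

$$dF(P)h=\sum_{\xi\in U}h(\xi)\log\frac{\beta_P(\xi)}{P(\xi)}=\sum_{\xi\in U}h(\xi)\log\frac{\Phi(P)(\xi)}{P(\xi)}.\tag{14}$$

Each point of $S$ is therefore critical on its face. Sard's theorem, applied to the finitely many faces, shows that $F(S)$ has measure zero.

Along a solution, $e^\tau P(\tau)$ is nondecreasing in each coordinate. The support can only grow, so it changes finitely often. On an open interval with constant support $U$, Eq. (14) gives almost everywhere

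$$\frac{dF}{d\tau}=\sum_{\xi\in U}\big(\Phi(P)(\xi)-P(\xi)\big)\log\frac{\Phi(P)(\xi)}{P(\xi)}\ge|\Phi(P)-P|^2.\tag{15}$$

Since $F$ is continuous, the integrated inequality extends across the changes of support. The remaining claims follow. ∎

**Proof of (b).** Suppose there are runs with defects tending to 0, each violating one of the two inequalities. Let $f_n^-$ and $f_n^+$ be the lower and upper limits of $F(P^t)$ in run $n$. Pass to a subsequence with $f_n^\pm\to f^\pm$.

Assume $f^-<f^+$. Choose $f^-<c'<c<f^+$ with $c\notin F(S)$. For large $n$, run $n$ has arbitrarily late windows that begin with $F\ge c$ and either end with $F<c$ or contain a value $F<c'$. Otherwise, iterating $t\mapsto t^+$ from a late time with $F\ge c$ would give $f_n^-\ge c'$.

Apply Lemma 2 to such windows. The limit path starts with $F\ge c$, and either ends with $F\le c$ or reaches $F\le c'$. By Lemma 3, the latter is impossible and the former implies $c\in F(S)$. This contradiction shows $f^-=f^+$.

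For large $n$ it must therefore be the distance inequality that fails. Choose late $t_n$ with $\operatorname{dist}(P^{t_n},S)>\delta$. The limit path has $F(P(0))=F(P(1))=f^+$. Lemma 3 gives $P(0)\in S$, a contradiction. ∎

**Proof of (c).** By (b), $F(P^t)$ converges. Apply Lemma 2 to this single run along any sequence $t_n\to\infty$. By Lemma 3, every limit path is a constant in $S$. Together with (a), this proves the claims. ∎

**Proof of (d).** A finite equilibrium $P_*$ lies in the relative interior of $\mathcal P$, and $F$ and $\Phi$ are analytic near it. Put $F_*=F(P_*)$. The Łojasiewicz inequality (see [18]) states that $|\nabla F|\ge c|F-F_*|^\theta$ near $P_*$, for some $\theta\in(0,1)$. Eq. (14) gives $|\nabla F|\le C|\Phi(P)-P|$ there. Hence, on a small ball,

$$|\dot P|\ge c|F-F_*|^\theta,\qquad\dot F\ge|\dot P|^2.$$

Suppose $P_*$ is a local maximum. While $F<F_*$, we have $\frac d{d\tau}(F_*-F)^{1-\theta}\le-c|\dot P|$, and the path stops if it reaches $F_*$. Its length inside the ball is at most $C(F_*-F(P(0)))^{1-\theta}$, which proves stability.

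If $P_*$ is not a local maximum, there are arbitrarily close starting points with $F>F_*$. From such a point, $\dot F$ is bounded below by a positive constant while the path stays in the ball. The path must leave the ball, so $P_*$ is unstable.

In a latent tree, consider $\mathbb E_P\log[p(\xi)/P(z\mid x)]$ for $P\in\mathcal P$ and positive $p$ that factorize on the graph. Its maximum over $P$ is $L(p)$, attained at $P_p=p^*(x)p(z\mid x)$ [12]. For $P$ near $P_*$, its maximum over $p$ is $F(P)$, attained at $\beta_P$ [2]. Therefore

$$F(P)\le L(\beta_P),\qquad L(p)\le F(P_p)$$

near $P_*$ and $\beta_{P_*}$, with equality at these points. The maps $P\mapsto\beta_P$ and $p\mapsto P_p$ are continuous there and exchange the two points. So one is a local maximum exactly when the other is. ∎

### The single circuit with a common learning rate

**Proposition 3.** *Let all inputs project to a single circuit. As in [1], use the rate $\eta_t$ for all weights and clip $w$ itself to $[-B_t,0]$. Assume (A1) and (A2). For every $\delta>0$ there is $\delta_0>0$ such that $\limsup\operatorname{dist}(\rho^t,s(S))\le\delta$ almost surely on $\{\varepsilon\le\delta_0\}$.*

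*Proof.* Use the notation of [1], with binary activities $z_k,y_i$ and parameters $\pi_k=e^{w_{k0}}$, $\mu_{ki}=e^{w_{ki}}$. Take $P^0$ uniform. Define normalized parameters $\bar\theta=(\bar\pi,\bar\mu)$, initially uniform, by

$$\bar\pi_k\leftarrow\bar\pi_k+\eta_t(z_k-\bar\pi_k),\qquad\bar\mu_{ki}\leftarrow\bar\mu_{ki}+\eta_tz_k(y_i-\bar\mu_{ki}).$$

Eq. (10) gives $\limsup|\pi_k-\bar\pi_k|\le\varepsilon$. With steps $\eta_tz_k$, it also gives $\limsup|\mu_{ki}-\bar\mu_{ki}|\le\varepsilon$ if $\sum\eta_tz_k=\infty$. If that sum is finite, then $\bar\pi_k\to0$. In both cases, the products $\pi_k\mu_{ki}$ and $\pi_k\prod_i\mu_{ki}^{y_i}$ differ from their barred versions by at most $C\varepsilon+o(1)$.

By induction, $\bar\pi_k$ and every $\bar\mu_{ki}$ with $i$ active in $x$ are at least $P^t(x,k)$. Thus $p(x\mid\bar\theta^t)\ge(P^t(x)/K)^{J+1}$, which is eventually bounded below on the support of $p^*$. The posterior is Lipschitz in that region. The noise estimate, (A2) and summation by parts now give

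$$\bar\theta^{t+1}=\bar\theta^t+\eta_t\big(g(\bar\theta^t)+r_t\big),\qquad[\![r_t]\!]\le C\varepsilon.$$

Here $g_i=\theta_i(\partial_iL-\sum_{i'}\theta_{i'}\partial_{i'}L)$, with the sum over the simplex containing coordinate $i$.

As $\varepsilon\to0$, limits of late windows solve $\dot\theta=g(\theta)$. Along them, $\dot L$ is a sum of variances that vanishes exactly when $g=0$. Zeros of $g$ are critical points of $L$ on their faces, so Sard's theorem applies. The proof of (b), with $L$ in place of $F$, brings $\bar\theta^t$ within any prescribed distance of these zeros. At a zero, $P=p^*(x)p(z\mid x,\theta)$ has $s(P)=(\pi_k,\pi_k\mu_{ki})$ and lies in $S$. ∎

### Details to The role of reciprocity

We prove Theorem 2. Let $z_a\in\{\pm1\}$, and let circuit $a$ receive connections from circuit $a-1$, with indices modulo 3. Put

$$\lambda=\frac1{20},\qquad\kappa=\frac{1+2\lambda^3}{2(1-\lambda^2)}.$$

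**Input.** Each circuit has three private inputs with values in $\{-1,0,1\}$. With a small probability $\omega$ the trial is *blank*, and all nine are 0. Otherwise a cue $\zeta\in\{\pm1\}^3$ is drawn with probability

$$\tfrac18\big(1-\lambda(\zeta_1\zeta_2+\zeta_2\zeta_3+\zeta_3\zeta_1)\big).$$

Two inputs of circuit $a$ then equal $\zeta_a$, and the third, chosen uniformly and independently, is 0.

Circuits 1 and 2 also receive two copies each of a binary flag $f$. The flag is 1 in blank trials. In cue trials it is independently 1 with the probability that makes $\Pr(\text{blank}\mid f=1)=\kappa$.

Let $\mathcal P_0\subset\mathcal P$ consist of the distributions with $z=\zeta$ in all cue trials. Define

$$m_a(P)=\mathbb E_P[z_a\mathbf 1_{\rm blank}]/\omega,\qquad e(P)=P(\text{cue trial},\ z\ne\zeta).$$

Near $s(\mathcal P_0)$, the only small coordinates of $\rho$ are those that pair $z_a=k$ with the private input value $-k$. For inputs in the support of $p^*$, the firing probabilities are rational in $\rho$ with nonvanishing denominators there. Moreover, $\mathsf K^3$ has a column bounded away from zero. Hence $\nu$ extends to a Lipschitz function of $\rho\ge0$ near $s(\mathcal P_0)$. The mean dynamics is

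$$\dot P(x,z)=p^*(x)\,\nu\big(z\mid x,\ \rho=s(P)\big)-P(x,z).\tag{16}$$

In a cue trial, the probability of a spike that contradicts the cue contains two small factors, each at most $e(P)$. Near $\mathcal P_0$ we therefore have

$$\dot e\le-e+Ce^2.\tag{17}$$

**Dynamics in blank trials.** Uniformly on $\mathcal P_0$, up to errors $O(\omega)$:

- $P(z_a=k)=1/2$;
- a private input is 0 with conditional probability $1/3$, given $z_a$;
- $P(z_{a-1}=l\mid z_a=k)=(1-\lambda kl)/2$.

In addition, $P(f=1,z_a=\pm1)=\omega(1\pm\kappa m_a)/(2\kappa)$ exactly.

Let $r(m)=2\kappa m/(1+\kappa^2m^2)$, and put $r_1=r(m_1)$, $r_2=r(m_2)$, $r_3=0$. By Eq. (1), a new spike of circuit $a$ in a blank trial has mean

$$\frac{r_a-\lambda z_{a-1}}{1-\lambda r_az_{a-1}}=A(r_a)-\Lambda(r_a)z_{a-1}$$

up to $O(\omega)$, where

$$A(r)=\frac{(1-\lambda^2)r}{1-\lambda^2r^2},\qquad\Lambda(r)=\frac{\lambda(1-r^2)}{1-\lambda^2r^2}.$$

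In the limit $\omega\to0$, the stationary means $n_a$ thus solve $n_3=-\lambda n_2$ and

$$n_1=A(r_1)+\lambda\Lambda(r_1)n_2,\qquad n_2=A(r_2)-\Lambda(r_2)n_1.\tag{18}$$

For $m=(m_1,m_2)\in[-1,1]^2$ we obtain $\dot m=V(m)+O(\omega)$ on $\mathcal P_0$, where $V(m)=(n_1,n_2)-m$.

**The origin repels.** Linearizing Eq. (18) gives

$$V(m)=\frac{1+2\lambda^3}{1+\lambda^3}\begin{pmatrix}1&\lambda^2\\-\lambda&1\end{pmatrix}m-m+O(|m|^2).$$

For $W=m_1^2+\lambda m_2^2$ the cross terms cancel, and $\nabla W\cdot V=\frac{2\lambda^3}{1+\lambda^3}W+O(|m|^3)$. Fix a small $W_0>0$ such that this is positive on $\{W=W_0\}$.

**There is no other zero.** At a zero of $V$, Eq. (18) shows that $m_1$ and $m_2$ vanish together. Suppose neither vanishes, and put

$$\varphi(u)=\frac{A(r(u))/u-1}{\Lambda(r(u))}.$$

Then $\varphi(m_1)m_1=-\lambda m_2$ and $\varphi(m_2)m_2=m_1$, so $\varphi(m_1)\varphi(m_2)=-\lambda$. We have

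$$\frac{A(r(u))}u=\frac{1+2\lambda^3}{(1+\kappa^2u^2)(1-\lambda^2r(u)^2)},$$

and the denominator lies in $[1,1+\kappa^2u^2]$. Also $3\kappa^2<1$, and $\Lambda\ge\lambda/3$ because $r^2<2/3$. Hence $-u^2/\lambda\le\varphi(u)\le6\lambda^2$.

One of $\varphi(m_1)$ and $\varphi(m_2)$ is positive and thus at most $6\lambda^2$. Its equation bounds the absolute value of the other coordinate by $6\lambda$. Therefore $|\varphi(m_1)\varphi(m_2)|\le216\lambda^3<\lambda$, a contradiction.

**A trapping region.** Fix $\omega$ so small that, on $\mathcal P_0$, Eq. (16) has $\dot W>0$ where $W=W_0$, and $\dot m\ne0$ where $W\ge W_0$. Among distributions whose inputs lie in the support of $p^*$, consider

$$R=\{P:\ W\ge W_0,\ \ e(P)\le e_0,\ \ |P_x-p^*|\le e_0\},$$

where $P_x$ is the input marginal. For small $e_0$, continuity, Eq. (17) and $\dot P_x=p^*-P_x$ show that the flow maps this compact set into its relative interior.

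On $R$ the field is Lipschitz and $|\dot m|$ is bounded below. Every solution therefore displaces $m$ by at least some $c_1>0$ within unit time, where $c_1$ does not depend on small $e_0$. For $a=1,2$,

$$P(f=1,z_a=1)-P(f=1,z_a=-1)=\omega m_a+O(e_0).$$

After decreasing $e_0$, the vector $s(P)$ is thus also displaced by a fixed positive amount.

**The stochastic process.** Take $\eta_t=1/(t+t_0)$ and $B_t=\sqrt{\log(t+t_0)}$. Start from $P^0\in\mathcal P_0\cap R$ with $\rho_\alpha^0=\max\{\varepsilon_0,s_\alpha(P^0)\}$. By Eq. (10), $\sup_t|\rho^t-s(P^t)|\to0$ as $t_0\to\infty$. By Doob's inequality, all partial sums of the martingale

$$\sum_t\eta_t\big(\delta_{\xi^t}-\mathbb E[\delta_{\xi^t}\mid\text{past}]\big)$$

have norm at most $t_0^{-1/4}$, with probability $1-O(t_0^{-1/2})$.

On this event, Gronwall's inequality shows that on every window starting close to $R$, the process follows Eq. (16) with an error that tends to 0 uniformly as $t_0\to\infty$. The time-one image of $R$ has positive distance from the complement of $R$. For large $t_0$, induction over consecutive windows therefore keeps their endpoints in $R$, and all other iterates as close to $R$ as desired. The displacement bound then applies to every window:

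$$\inf_t\ \max_{t\le u\le t^+}|\rho^u-\rho^t|>0.\qquad∎$$
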